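\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hP}{\widehat{\Psi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{Functional Autoregression Without Independent Innovations: Minimax Limits Under Moment Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
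\maketitle

\begin{abstract}
The Tikhonov estimator of a functional autoregressive operator converges in Hilbert--Schmidt norm at the rate $n^{-\beta/(2\beta+2)}$, given four moments and a source condition of order $\beta\le1$. Regression theory suggests that fast decay of the covariance eigenvalues should improve this rate. We show that, once the innovations may be conditionally heteroscedastic, polynomial eigenvalue decay improves neither the rate nor the constant. For geometrically weakly dependent processes with martingale-difference innovations, source radius $\rho$ and $\Var\|X_t\|^2\le V$, the minimax mean squared error is asymptotically
\[
\frac{\beta^{\beta/(\beta+1)}}{\beta+1}\,\rho^{2/(\beta+1)}\,(V/n)^{\beta/(\beta+1)},\qquad \beta>0.
\]
The constant is sharp in the limit of a large dependence constant. In the same sense, the best deterministically tuned Tikhonov estimator exceeds the minimax root mean squared error by exactly the factor $(1+\beta)(1-\beta)^{(1-\beta)/(1+\beta)}\le2$ when $\beta\le1$. We also find the minimax rates under $p>2$ moments, with $\beta\le1$ if $p<4$, for independent innovations, martingale differences, and linear processes with omitted lags. With four moments, independence permits a polynomially faster rate, and one omitted lag removes the whole gain.
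\end{abstract}

\section{Introduction}

\subsection{Functional autoregression and Tikhonov regularization}

A functional time series is a sequence of random curves $X_t$ in $\mathcal H=L^2([0,1])$, such as daily pollution profiles or intraday returns. Its basic model is the FAR(1) equation of \citet{Bosq},
\begin{equation}\label{eq:far}
X_{t+1}=\Psi X_t+\varepsilon_{t+1}.
\end{equation}
The operator $\Psi$ solves $C_1=\Psi C_0$, where $C_0$ and $C_1$ are the autocovariance operators at lags zero and one. Because $C_0$ is compact, the sample version of this equation has to be regularized.

\citet{Zhao} advocates the Tikhonov estimator $\hP_\alpha=\hC_1(\hC_0+\alpha I)^{-1}$ in place of principal component truncation. That paper assumes i.i.d.\ innovations with four moments, eigenvalues $\lambda_k\asymp k^{-a}$ with $a>1$, and the source condition $\Psi=FC_0^\beta$ with $\|F\|_\HS\le\rho$. For $\beta\le1$ and suitable $\alpha$ it proves
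\begin{equation}\label{eq:zhao}
\|\hP_\alpha-\Psi\|_\HS=O_P\bigl(n^{-\beta/(2\beta+2)}\bigr).
\end{equation}

\subsection{The sharpness problem}

Two of these assumptions play almost no part in the proof of \eqref{eq:zhao}. The exponent $a$ is never used. Independence serves only to give the moment equation and the $\sqrt n$-consistency of $\hC_0$ and $\hC_1$. The first fact suggests that \eqref{eq:zhao} is loose, since the familiar regression rate is $n^{-\beta/(2\beta+1+1/a)}$. The second means that \eqref{eq:zhao} survives volatility clustering and omitted lags, with $\Psi$ read as the best linear lag-one predictor. Omitted lags and heavy tails are among the robustness questions left open in \citet[Section~6.1]{Zhao}.

We show that the two facts are linked: \eqref{eq:zhao} is the best rate that has this robustness. A bounded fourth moment allows a direction of variance $\ell$ to be active on only a fraction $\ell^2$ of the days. If the following days are equally volatile, the sample contains about $n\ell^2$ useful observations of that direction. A coefficient of size $\ell^\beta$ then goes undetected when $n\ell^{2\beta+2}$ is small, however fast the eigenvalues decay.

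\subsection{A minimax answer}

We work with centered, geometrically weakly dependent processes that satisfy the eigenvalue and source conditions above. One constant $L$ bounds their moments and dependence, and the lower bounds require $L$ to be sufficiently large. There are four results.

First, for martingale-difference innovations and $\Var\|X_t\|^2\le V$, the minimax mean squared error is asymptotic to
\begin{equation}\label{eq:Rn}
R_n=c_\beta\,\rho^{2/(\beta+1)}(V/n)^{\beta/(\beta+1)},\qquad
c_\beta=\frac{\beta^{\beta/(\beta+1)}}{\beta+1},
\end{equation}
as $n\to\infty$ and then $L\to\infty$. Neither the spectrum nor the innovation variance appears. The effective noise level is the variance of the squared norm of a curve. A fractional Tikhonov estimator attains $R_n$ for every $\beta>0$.

Second, on the same class and for $\beta\le1$, the worst-case risk of $\hP_\alpha$ with the best deterministic $\alpha$ is asymptotic to $\kappa_\beta^2R_n$, where
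\[
\kappa_\beta=(1+\beta)(1-\beta)^{(1-\beta)/(1+\beta)}\le2,\qquad \kappa_1=2.
\]
At $\beta=1$, therefore, its $n^{-1/4}$ error can be halved and cannot be reduced further.

Third, suppose that $\|X_t\|$ has $p>2$ moments, with $\beta\le1$ if $p<4$, and put $s=p/(p-2)$. The minimax rate is $n^{-\beta/\gamma}$, where
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\max\{2\beta+1+1/a,\ s\}&\text{for i.i.d.\ innovations},\\
2\beta+s+(2-s)_+/a&\text{for martingale-difference innovations},\\
\max\{2,s\}\beta+s+(2-s)_+/a&\text{for linear processes}.
\end{cases}
\end{equation}
At $p=4$ the first line gives the optimal rate under the assumptions of \citet{Zhao}. It is polynomially faster than \eqref{eq:zhao} and changes form at $\beta=(a-1)/(2a)$. The other two lines give exactly \eqref{eq:zhao}, and FAR(2) processes with i.i.d.\ innovations suffice for the last. In those two models, eigenvalue decay improves the rate if and only if $p>4$.

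Fourth, with martingale differences and four moments, no estimator improves on the exponent in \eqref{eq:zhao} even if the process is held fixed as $n$ grows.

\subsection{Related literature}

The closest work besides \citet{Zhao} is by \citet{CP} and \citet{MR}. The former obtain squared error $O_P(n^{-1/4})$ at $\beta=1$ for the estimator that we call $\hP_{\alpha,1}$; Theorem~\ref{thm:sharp} shows that with different tuning it attains $R_n=\frac12\rho\sqrt{V/n}$. The latter prove matching upper and lower bounds for prediction. They assume i.i.d.\ innovations and uniformly bounded moments of the standardized principal component scores, whereas we bound only a moment of the norm. Conditionally heteroscedastic functional models are studied by \citet{HHR}.

For independent regression data, the exponent $2\beta+1+1/a$ is classical \citep{CDV,BM}. It persists under heavy-tailed noise with bounded conditional moments \citep{MMMG}. The rate \eqref{eq:zhao} is known there as the rate available without an eigenvalue assumption; see \citet{MMS} for operators. Our lower bounds hold under every prescribed polynomial decay. That dependence between heavy-tailed errors and covariates can slow least squares was shown by \citet{HW} and \citet{KP}.

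Several tools are borrowed. The sharp constant is of the type found by \citet{Pinsker}, and we derive it from the van Trees inequality \citep{GL}. A worst case located at one spectral value is familiar from deterministic optimal recovery \citep{MM}. We also use the fractional filter of \citet{HR}, the recursion of \citet{LW}, self-weighting as in \citet{Ling}, and the approach of \citet{AGK} to fixed-distribution lower bounds. To our knowledge, the constant \eqref{eq:Rn} for this model, the cluster construction behind it, and the dependence of \eqref{eq:gamma} on $p$ are new.

\subsection{Organization}

Section~\ref{sec:model} defines the target and the estimators. Section~\ref{sec:theory} proves the upper and lower bounds and combines them in three theorems. Section~\ref{sec:disc} discusses their scope.

\section{Model and estimators}\label{sec:model}

\subsection{The lag-one operator}

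Let $\{X_t\}$ be centered and strictly stationary. With $(f\otimes g)x=\langle g,x\rangle f$, put $C_i=\E[X_{t+i}\otimes X_t]$. If $C_0$ is injective, at most one bounded $\Psi$ satisfies $C_1=\Psi C_0$. This is our target, and we use \eqref{eq:far} to define $\varepsilon_{t+1}$. From observations $X_0,\dots,X_n$ form
\[
\hC_i=\frac1n\sum_{t=0}^{n-1}X_{t+i}\otimes X_t,\qquad
U=\hC_1-\Psi\hC_0=\frac1n\sum_{t=0}^{n-1}\varepsilon_{t+1}\otimes X_t .
\]
We write $\Delta=\hC_0-C_0$, $A=C_0+\alpha I$ and $\hA=\hC_0+\alpha I$. For a random element $Z$, let $\|Z\|_u=(\E\|Z\|^u)^{1/u}$, using the Hilbert--Schmidt norm if $Z$ is an operator.

\subsection{Tikhonov-type estimators}

For $\nu\ge0$ and $\alpha>0$ define
\[
\hP_{\alpha,\nu}=\hC_1\,g(\hC_0),\qquad
g(x)=\frac{x^\nu}{x^{\nu+1}+\alpha^{\nu+1}},\qquad r(x)=1-xg(x).
\]
The case $\nu=0$ is $\hP_\alpha$, and we call $\nu=\beta$ the fractional estimator. Note that $g(x)\le\min(1/\alpha,1/x)\le2/(x+\alpha)$.

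For martingale differences with $p<4$ we use a self-weighted estimator. It is $\hP_\alpha$ computed after multiplying the $t$-th summand of both $\hC_0$ and $\hC_1$ by
\[
w_t=\min\{1,\tau^2/\|X_t\|^2\},\qquad \tau=\alpha^{-1/(p-2)}.
\]

\section{Theoretical properties}\label{sec:theory}

We first define the classes of processes. We then bound the bias and the stochastic error, construct least favorable processes, and collect the results.

\subsection{Assumptions}

Fix $a>1$, $p>2$, $0<q<1$, $0<c_1<c_2$ and $\beta,\rho,L,V>0$. Recall that $s=p/(p-2)$, so that $2/p+1/s=1$.

\begin{assumption}[Covariance operator]\label{a:cov}
$C_0$ is injective, and its ordered eigenvalues satisfy $c_1k^{-a}\le\lambda_k\le c_2k^{-a}$.
\end{assumption}

\begin{assumption}[Source condition]\label{a:source}
$C_1=\Psi C_0$, where $\Psi=FC_0^\beta$, $\|F\|_\HS\le\rho$ and $\|\Psi\|_\op\le q$.
\end{assumption}

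\begin{assumption}[Moments and weak dependence]\label{a:dep}
$X_t$ is a fixed measurable function of i.i.d.\ inputs $\eta_t,\eta_{t-1},\dots$, and
\[
\|X_t\|_p\le L,\qquad \|X_t-X_t^{(m)}\|_p\le Lq^m\quad(m\ge1).
\]
Here $X_t^{(m)}$ is computed with $\eta_{t-m},\eta_{t-m-1},\dots$ replaced by independent copies.
\end{assumption}

Assumption~\ref{a:dep} is the geometric form of the approximability condition of \citet{HK}. Among the processes that satisfy all three assumptions we distinguish three classes.
\begin{itemize}
\item $\cI$: the $\varepsilon_t$ are i.i.d.
\item $\cM$: $\E[\varepsilon_{t+1}\mid X_t,X_{t-1},\dots]=0$. For $p=4$, the subclass with $\Var\|X_t\|^2\le V$ is $\cM_V$.
\item $\cL$: $X_t=\sum_{h\ge0}B_h\eta_{t-h}$ with centered i.i.d.\ $\eta_t\in\mathcal H$, $\|\eta_t\|_p\le2L$ and $\|B_h\|_\op\le q^h$.
\end{itemize}
In $\cI$ we have $X_t=\sum_h\Psi^h\varepsilon_{t-h}$, so $\cI\subset\cM\cap\cL$. Every process covered by \citet[Theorem~1]{Zhao} belongs to $\cI$ with $p=4$ and suitable constants.

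The letter $K$ denotes constants that depend only on the fixed parameters. In the upper bounds, all $o$ and $O_P$ terms are uniform over the class in question. We use the following consequence of the square function inequality \citep{Burk}: Hilbert-valued martingale differences $d_1,\dots,d_n$ satisfy
\begin{equation}\label{eq:burk}
\Bigl\|\sum_td_t\Bigr\|_u\le K_u\,n^{1/\min(u,2)}\max_t\|d_t\|_u,\qquad 1<u<\infty.
\end{equation}

\subsection{Regularization bias}

Put $b_\beta=\beta^\beta(1-\beta)^{1-\beta}\le1$ for $\beta\le1$, with $0^0=1$. Elementary calculus gives
\begin{equation}\label{eq:sups}
\Bigl(\sup_{x\ge0}x^\beta r(x),\ \sup_{x\ge0}g(x)\Bigr)=
\begin{cases}(c_\beta\alpha^\beta,\ c_\beta/\alpha),&\nu=\beta,\\
(b_\beta\alpha^\beta,\ 1/\alpha),&\nu=0,\ \beta\le1,\end{cases}
\end{equation}
and, for $y,z>0$,
\begin{equation}\label{eq:min}
\min_{x>0}\,(yx^\beta+z/x)=c_\beta^{-1}y^{1/(\beta+1)}z^{\beta/(\beta+1)},\quad\text{attained at }x^{\beta+1}=z/(\beta y).
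\end{equation}

\begin{proposition}[Bias bound]\label{p:bias}
Under Assumptions~\ref{a:cov} and~\ref{a:source}, $\|\Psi r(C_0)\|_\HS\le\rho\sup_xx^\beta r(x)$ and
\[
\hP_{\alpha,\nu}-\Psi=Ug(\hC_0)-\Psi r(C_0)+\Xi,\qquad
\|\Xi\|_\HS\le K\alpha^{\min(\beta,1)-1}\|\Delta\|_\HS .
\]
\end{proposition}

\begin{proof}
The first bound is the source condition. The identity holds with $\Xi=\Psi\{r(C_0)-r(\hC_0)\}$. We have $0\le r\le1$ and $|r'(x)|=(\nu+1)g(x)r(x)\le2(\nu+1)/(x+\alpha)$. Using the first fact when $|y-x|\ge(x+\alpha)/2$ and the second otherwise,
\[
(x+\alpha)|r(y)-r(x)|\le4(\nu+1)|y-x|.
\]
Let $(\phi_j)$ and $(\widehat\phi_k)$ be eigenbases of $C_0$ and $\hC_0$. For any bounded function $f$ on their spectra,
\begin{equation}\label{eq:entries}
\bigl\langle\phi_j,\{f(\hC_0)-f(C_0)\}\widehat\phi_k\bigr\rangle=\{f(\widehat\lambda_k)-f(\lambda_j)\}\langle\phi_j,\widehat\phi_k\rangle .
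\end{equation}
Comparing $f=r$ with $f(x)=x$ yields $\|A\{r(\hC_0)-r(C_0)\}\|_\HS\le4(\nu+1)\|\Delta\|_\HS$. Finally, $\|\Psi A^{-1}\|_\op\le K\alpha^{\min(\beta,1)-1}$.
\end{proof}

\subsection{Stochastic error}

\begin{lemma}[Weakly dependent averages]\label{l:dep}
Under Assumption~\ref{a:dep}, let $f$ be Hilbert-valued with $\|f(X_t)\|_2\le v$ and $\|f(X_t)-f(X_t^{(m)})\|_2\le Mq^m$. Then
\[
\Bigl\|\frac1n\sum_{t=0}^{n-1}f(X_t)-\E f(X_0)\Bigr\|_2^2\le\frac{Kv^2\log(2+M/v)}{n}.
\]
In particular, $\|\Delta\|_2\le Kn^{-1/2}$ if $p\ge4$.
\end{lemma}

\begin{proof}
Since $X_m^{(m)}$ is independent of $X_0$, the expected inner product of the centered terms at lag $m$ is at most $v\min(v,Mq^m)$ in absolute value. Sum over $m$. For the last claim take $f(x)=x\otimes x$, $v=L^2$ and $M=2L^2$.
\end{proof}

\begin{lemma}[Linear processes]\label{l:lin}
In $\cL$, the following hold for $i=0,1$. If $p\le4$, then $\|\hC_i-C_i\|_{p/2}\le Kn^{-1/s}$. If $p\ge4$, then $\|(\hC_i-C_i)T^*\|_2\le Kn^{-1/2}\|TX_0\|_{2s}$ for every nonrandom bounded $T$.
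\end{lemma}

\begin{proof}
Take $T=I$ for the first claim. Expand $X_{t+i}$ and use $\sum_h\|B_h\|_\op\le K$. It then suffices to bound the centered version of $\sum_t\eta_{t-j}\otimes TX_t$, uniformly in $j\ge-1$. Substitute $X_t=\sum_hB_h\eta_{t-h}$.

The terms with $h\ne j$ are centered. Two of them are orthogonal in $L^2$ unless they involve the same unordered pair of times, and each such pair occurs at most twice. Their sum therefore has second moment at most
\[
2n\|\eta_0\|_2^2\sum_h\|TB_h\eta_0\|_2^2=2n\|\eta_0\|_2^2\|TX_0\|_2^2 .
\]
The terms with $h=j$ are i.i.d.\ in $t$. For $p\le4$, apply \eqref{eq:burk} with $u=p/2$ after centering. For $p\ge4$, H\"older's inequality bounds their $L^2$ norm by $\|\eta_0\|_p\|TB_j\eta_0\|_{2s}$. Conditional Jensen gives $\|TB_j\eta_0\|_{2s}\le\|TX_0\|_{2s}$.
\end{proof}

The next result shows that, with four moments, only unusually large curves contribute to the leading stochastic error.

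\begin{proposition}[Sharp risk bound]\label{p:upper}
Let $p=4$ and $\alpha\asymp n^{-1/(2\beta+2)}$. In both cases of \eqref{eq:sups}, uniformly over $\cM_V$,
\[
\E\|\hP_{\alpha,\nu}-\Psi\|_\HS^2\le\rho^2\sup_xx^{2\beta}r(x)^2+\frac Vn\sup_xg(x)^2+o(\alpha^{2\beta}).
\]
\end{proposition}

\begin{proof}
We use Proposition~\ref{p:bias}. Note that $n^{-1/2}/\alpha\asymp\alpha^\beta$ and $\|U\|_2\le Kn^{-1/2}$. By Lemma~\ref{l:dep}, $\|\Xi\|_2=o(\alpha^\beta)$.

\emph{Cross term.} For each $\epsilon>0$, the function $y\mapsto y^\nu/(1+y^{\nu+1})$ is uniformly within $\epsilon$ of a Lipschitz function. By \eqref{eq:entries},
\[
\alpha\|g(\hC_0)-g(C_0)\|_\op\le2\epsilon+K_\epsilon\|\Delta\|_\HS/\alpha,
\]
so the left side tends to zero in $L^2$. Since $\E U=0$, Cauchy--Schwarz gives $\|\E[Ug(\hC_0)]\|_\HS=o(\alpha^\beta)$. The cross term with the nonrandom $\Psi r(C_0)$ is thus $o(\alpha^{2\beta})$.

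\emph{Main term.} Let $Q_t=\|X_t\|^2$ and $\bar Q=\E Q_t\le K$. Fix a large threshold $u>2\bar Q$, and let $P$ project onto the first $k_0$ eigenfunctions of $C_0$. Split $U=U_1+U_2+U_3$ by writing the regressor as
\[
X_t=X_t\mathbf 1\{Q_t>u\}+(I-P)X_t\mathbf 1\{Q_t\le u\}+PX_t\mathbf 1\{Q_t\le u\}.
\]
Each $U_i$ is an average of martingale differences.

Put $Q'=Q_0\mathbf 1\{Q_0>u\}$. Then $(1-\bar Q/u)Q'\le|Q_0-\bar Q|$, so $\E Q'^2\le V(1-\bar Q/u)^{-2}$. The martingale property gives $\E[\|\varepsilon_1\|^2\mid X_0]\le\E[Q_1\mid X_0]$. Hence
\[
n\|U_1\|_2^2\le\E[(Q_1-\bar Q)Q']+\bar Q\,\E Q'\le\sqrt{V\,\E Q'^2}+\bar Q\,\E Q'^2/u\le V+K/u .
\]
By Cauchy--Schwarz, $n\|U_2\|_2^2\le\|\varepsilon_1\|_4^2\,(u\sum_{k>k_0}\lambda_k)^{1/2}$.

Finally, $U_3=U_3P$, and $\|U_3\|_4\le K\sqrt{u/n}$ by \eqref{eq:burk}. We also have
\[
\lambda_{k_0}\|Pg(\hC_0)\|_\op\le\|C_0g(\hC_0)\|_\op\le1+\|\Delta\|_\HS/\alpha .
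\]
So $\alpha\|Pg(\hC_0)\|_\op$, which is at most one, tends to zero in $L^4$. It follows that $\|U_3g(\hC_0)\|_2=o(n^{-1/2}/\alpha)$.

For $i=1,2$ use $\|U_ig(\hC_0)\|_2\le\|U_i\|_2\sup g$. Letting $n$, then $k_0$, then $u$ tend to infinity gives $\|Ug(\hC_0)\|_2^2\le\{V+o(1)\}n^{-1}\sup g^2$.
\end{proof}

\begin{proposition}[Upper bounds under $p$ moments]\label{p:rates}
Suppose $\beta\le1$ or $p\ge4$. For each of $\cI,\cM,\cL$, take $\gamma$ from the corresponding line of \eqref{eq:gamma} and set $\alpha=n^{-1/\gamma}$. Use the self-weighted estimator in $\cM$ when $p<4$, the fractional estimator when $\beta>1$, and $\hP_\alpha$ otherwise. The Hilbert--Schmidt error is then $O_P(\alpha^\beta)$.
\end{proposition}

\begin{proof}
We have $\hP_\alpha-\Psi=(U-\alpha\Psi)\hA^{-1}$, and $\|\alpha\Psi A^{-1}\|_\HS\le\rho\alpha^\beta$ for $\beta\le1$. In that case it is enough to prove
\begin{equation}\label{eq:two}
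\text{(i)}\ \ \|U\hA^{-1}\|_\HS=O_P(\alpha^\beta),\qquad
\text{(ii)}\ \ \|A\hA^{-1}\|_\op=O_P(1).
\end{equation}
Since $A\hA^{-1}=I-\Delta\hA^{-1}$, part (ii) holds whenever $\|\Delta\|_\HS=O_P(\alpha)$. For $\beta>1$ and $p\ge4$, part (i) alone is enough, by Proposition~\ref{p:bias}, Lemma~\ref{l:dep} and $g(x)\le2/(x+\alpha)$. For $p\ge4$ we use the interpolation inequality
\begin{equation}\label{eq:interp}
\|Z\|_{2s}\le\|Z\|_2^{2-s}\|Z\|_p^{s-1}.
\end{equation}

\emph{Classes $\cM$ and $\cL$, $p\ge4$.} Let $T=\alpha A^{-1}$. Then $\|TX_0\|_p\le L$ and $\|TX_0\|_2^2\le\sum_k\min(\lambda_k,\alpha)\le K\alpha^{1-1/a}$. Hence
\[
n^{-1}\|TX_0\|_{2s}^2\le Kn^{-1}\alpha^{(2-s)(1-1/a)}=K\alpha^{2\beta+2}.
\]
This gives $\|UA^{-1}\|_2\le K\alpha^\beta$: in $\cM$ by orthogonality and H\"older's inequality, and in $\cL$ by Lemma~\ref{l:lin} and $U=(\hC_1-C_1)-\Psi\Delta$. Lemma~\ref{l:dep} with $f(x)=x\otimes Tx$ gives $\|\Delta A^{-1}\|_2^2\le K\alpha^{2\beta}\log n\to0$. As $A\hA^{-1}=(I+\Delta A^{-1})^{-1}$, both parts of \eqref{eq:two} follow.

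\emph{Class $\cL$, $p\le4$.} By Lemma~\ref{l:lin}, both $U$ and $\Delta$ are $O_P(n^{-1/s})=O_P(\alpha^{\beta+1})$.

\emph{Class $\cM$, $p<4$.} The reduction to \eqref{eq:two} also applies to the weighted versions of $U$, $\hC_0$ and $\Delta$, which we use here. The variable $\widetilde X_t=w_t^{1/2}X_t$ is the projection of $X_t$ onto the ball of radius $\tau$, a $1$-Lipschitz map. Both $\|\widetilde X_t\|_{2s}^2$ and $\|\widetilde X_t\|_4^4$ are at most $K\tau^{4-p}=K\alpha^{2-s}$. The weights preserve the martingale property, so
\[
\|U\|_2^2\le K\alpha^{2-s}/n=K\alpha^{2\beta+2}.
\]
Lemma~\ref{l:dep} with $M=2\tau L$ gives $\|\hC_0-\E\hC_0\|_2^2\le K\alpha^{2\beta+2}\log n$. Also $\|\E\hC_0-C_0\|_\HS\le L^p\tau^{2-p}=L^p\alpha$. Thus $\|\Delta\|_\HS=O_P(\alpha)$.

\emph{Class $\cI$.} Let $M_t=\sum_{0\le j<t}\varepsilon_{j+1}\otimes X_j$, $H_t=n\alpha I+\sum_{0\le j<t}X_j\otimes X_j$ and $y_t=\langle X_t,H_t^{-1}X_t\rangle$. The innovation $\varepsilon_{t+1}$ is independent of $(M_t,H_{t+1},X_t)$, and $H_{t+1}\succeq H_t$. Therefore
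\[
\|M_{t+1}H_{t+1}^{-1/2}\|_2^2\le\|M_tH_t^{-1/2}\|_2^2+\|\varepsilon_1\|_2^2\,\E\frac{y_t}{1+y_t}.
\]
Now $y/(1+y)\le\log(1+y)$ and $\prod_{t<n}(1+y_t)=\det(I+\hC_0/\alpha)$. By the inequalities of Hadamard and Jensen,
\begin{equation}\label{eq:lw}
\|U\hA^{-1/2}\|_2^2\le\frac Kn\sum_k\log(1+\lambda_k/\alpha)\le\frac{K\alpha^{-1/a}}n\le K\alpha^{2\beta+1}.
\end{equation}
This proves (i). If $\gamma\ge2$, Lemma~\ref{l:lin} gives $\|\Delta\|_\HS=O_P(n^{-1/\max(2,s)})=O_P(\alpha)$, and (ii) follows.

If $\gamma<2$, then $p>4$ and $\beta<1/2$, and we bound the bias directly. Put $T=\alpha\Psi A^{-1}$, so that $\alpha\Psi\hA^{-1}=T-T\Delta\hA^{-1}$. We have $\|T\|_\HS\le\rho\alpha^\beta$ and $\|TX_0\|_2\le\rho\alpha^{\beta+1/2}$. Lemma~\ref{l:lin}, \eqref{eq:interp} and $\gamma\ge s$ give $\|T\Delta\|_2^2\le K\alpha^{2\beta+2-s}/n\le K\alpha^{2\beta+2}$, as required.
\end{proof}

\subsection{Least favorable processes}

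Fix an orthonormal basis $(e_k)$, and let $\mu_k=\sqrt{c_1c_2}\,k^{-a}$ and $c_0=(c_2/c_1)^{1/4}>1$. For a small level $\ell$, the set
\[
J(\ell)=\{k\ge2:\ c_0^{-1}\le\mu_k/\ell\le c_0\}
\]
has cardinality of order $\ell^{-1/a}$. For $J\subset J(\ell)$, let $D_J$ be the diagonal operator with entries $\ell$ on $J$ and $\mu_k$ elsewhere. By the min--max principle, Assumption~\ref{a:cov} holds whenever
\begin{equation}\label{eq:sandwich}
c_0^{-1}D_J\preceq C_0\preceq c_0D_J .
\end{equation}
In each construction, every unused coordinate $k$ is an independent sequence of i.i.d.\ uniform signs times $\sqrt{\mu_k}$. These coordinates form a background $G_t$ of constant norm.

\paragraph{The cluster process.}
Fix $d\ge1$ and $0<\pi\le1$, and put $\sigma^2=\ell/\pi$. Let $J$ consist of $d+1$ disjoint blocks of $d$ indices, and let $X_{t,j}\in\mathbb R^d$ denote the coordinates of $X_t$ in block $j$. Take independent variables $S_t\sim\mathrm{Bernoulli}(\pi)$ and $\zeta_{t,j}\sim N(0,I_d)$. Given $d\times d$ matrices $\Theta=(\Theta_1,\dots,\Theta_d)$, set
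\begin{equation}\label{eq:cluster}
X_{t,0}=\sigma S_t\zeta_{t,0},\qquad
X_{t,j}=\Theta_jX_{t-1,j-1}+\sigma S_{t-j}\zeta_{t,j}\quad(1\le j\le d).
\end{equation}
A rare burst thus enters block $0$ and moves on by one block each day.

This is a FAR(1) process with martingale-difference innovations. Its operator $\Psi$ has the $\Theta_j$ as its only nonzero blocks, so $\|\Psi\|_\HS$ equals the Euclidean norm $|\Theta|$. The clusters $(X_{t+j,j})_{0\le j\le d}$ are i.i.d.\ in $t$. In particular, different blocks at the same time are independent. Block $j$ has covariance $\ell\,\Gamma_j$, where $\Gamma_0=I_d$ and $\Gamma_j=I_d+\Theta_j\Gamma_{j-1}\Theta_j^\top$. For $|\Theta|<1$ we have $I_d\preceq\Gamma_j\preceq(1-|\Theta|^2)^{-1}I_d$, and so
\begin{equation}\label{eq:check}
\|\Psi C_0^{-\beta}\|_\HS\le\ell^{-\beta}|\Theta|,\qquad
\Var\|X_t\|^2\le\frac{d(d+1)(d+2)\,\ell^2}{\pi(1-|\Theta|^2)^2}.
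\end{equation}
Now choose
\begin{equation}\label{eq:pi}
\pi=(d+1)^3\ell^2/V,\qquad |\Theta|\le\rho\ell^\beta .
\end{equation}
For fixed $d$ and small $\ell$, Assumptions~\ref{a:cov} and~\ref{a:source} hold, and $\Var\|X_t\|^2$ is below $V$ by a fixed margin. Since $X_t^{(m)}=X_t$ for $m>d$, the process belongs to $\cM_V$ once $L$ exceeds some $L_0(d)$.

\begin{proposition}[Lower bound for all estimators]\label{p:lower}
Let $p=4$ and $\epsilon>0$. For all sufficiently large $L$,
\[
\liminf_{n\to\infty}R_n^{-1}\inf_{\hP}\sup_{\cM_V}\E\|\hP-\Psi\|_\HS^2\ge1-\epsilon .
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:cluster} and \eqref{eq:pi} with $d\ge2$ and $\ell^{2\beta+2}=\beta V/(\rho^2n)$. The parameter $\Theta$ has dimension $N=d^3$. Reveal to the estimator the complete clusters that start at times $-d,\dots,n$, together with their indicators $S_t$. With the ancillary background, these determine the sample.

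The van Trees inequality \citep[Theorem~1]{GL} states the following. In a regular model on $\mathbb R^N$ with Fisher information $\mathsf I(\Theta)$, under a compactly supported $C^1$ prior density $w$, every estimator has Bayes quadratic risk at least
\begin{equation}\label{eq:vt}
N^2\Big/\Bigl(\int\tr\mathsf I(\Theta)\,w(\Theta)\,d\Theta+\int\frac{|\nabla w|^2}{w}\Bigr).
\end{equation}
Our model is regular: an inactive cluster is zero, and an active one is a nondegenerate Gaussian vector with covariance polynomial in $\Theta$. The score for $\Theta_j$ from the cluster starting at $t$ is $\zeta_{t+j,j}X_{t+j-1,j-1}^\top/\sigma$. Its second moment is $\pi d\tr\Gamma_{j-1}$. Hence $\tr\mathsf I(\Theta)=\{1+o(1)\}n\pi N$ uniformly on the ball in \eqref{eq:pi}.

Take $w\propto(1-u)_+^d$, where $u=|\Theta|^2/(\rho^2\ell^{2\beta})$. Under this prior $u$ has the $\mathrm{Beta}(N/2,d+1)$ distribution, so
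\[
\int\frac{|\nabla w|^2}w=\frac{4d^2}{\rho^2\ell^{2\beta}}\,\E\frac u{(1-u)^2}=\frac d{d-1}\,\frac{N(N+2d)}{\rho^2\ell^{2\beta}}.
\]
The reciprocal of \eqref{eq:vt} is therefore
\[
\{1+o(1)\}\Bigl(1+\frac1d\Bigr)^3\frac{n\ell^2}V+\frac d{d-1}\Bigl(1+\frac2{d^2}\Bigr)\frac1{\rho^2\ell^{2\beta}}.
\]
By \eqref{eq:min} with $x=\ell^{-2}$, our choice of $\ell$ gives $n\ell^2/V+\rho^{-2}\ell^{-2\beta}=1/R_n$. Take $d$ large.
\end{proof}

The estimator $\hP_\alpha$ does worse because its largest bias and its largest variance occur at different eigenvalues. One process can produce both.

\begin{proposition}[Lower bound for the Tikhonov estimator]\label{p:tik}
Let $p=4$, $\beta\le1$ and $\epsilon>0$. For all sufficiently large $L$ and every deterministic sequence $\alpha=\alpha_n>0$,
\[
\liminf_{n\to\infty}R_n^{-1}\sup_{\cM_V}\E\|\hP_\alpha-\Psi\|_\HS^2\ge(1-\epsilon)\kappa_\beta^2 .
\]
\end{proposition}

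\begin{proof}
Put $\alpha_*=n^{-1/(2\beta+2)}$ and let $\alpha_0\asymp\alpha_*$. Use \eqref{eq:cluster} and \eqref{eq:pi} with $\Theta=0$ and $\ell=\alpha_*^{1+\beta/2}$, so that $\ell=o(\alpha_0)$ and $n\pi\to\infty$. Choose $k=k_n\to\infty$ with $\mu_k\sim\alpha_0\beta/(1-\beta)$ if $\beta<1$, and with $\mu_k/\alpha_0\to\infty$ if $\beta=1$. Then $k\notin J$ eventually, and
\[
\mu_k^\beta\alpha_0/(\mu_k+\alpha_0)\sim b_\beta\alpha_0^\beta .
\]
Replace coordinate $k$ by an independent AR(1) sequence with coefficient $\psi=\rho\mu_k^\beta$, variance $\mu_k$ and scaled sign innovations. Then $\Psi=\psi\,e_k\otimes e_k$. The change in $\Var\|X_t\|^2$ is $O(\mu_k^2)$, so the process is in $\cM_V$ for large $L$ and $n$.

\emph{Variance.} Let $P_J$ project onto the coordinates in $J$. The corresponding rows of the error are $P_JU\hA^{-1}$. Their norm is nonincreasing in $\alpha$, and
\[
\|P_JU\hA^{-1}\|_\HS\ge\frac{\|P_JUA^{-1}\|_\HS}{\|\hA A^{-1}\|_\op}\ge\frac{\|P_JUP_J\|_\HS}{(\ell+\alpha)(1+\|\Delta\|_\HS/\alpha)} .
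\]
Block $(j,j-1)$ of $\sqrt n\,U$ is the normalized i.i.d.\ sum $n^{-1/2}\sum_t\sigma^2S_{t+1-j}\zeta_{t+1,j}\zeta_{t,j-1}^\top$. Its second moment is $Vd^2/(d+1)^3$. Its fourth moment is $O(1+1/(n\pi))$, which gives uniform integrability. Since $\|\Delta\|_\HS/\alpha_0\to0$ in probability, summing over $j$ gives
\begin{equation}\label{eq:varlow}
\|P_JU\hA^{-1}\|_2^2\ge\{1-o(1)\}(1+1/d)^{-3}\,V/(n\alpha_0^2)\qquad\text{for }\alpha\le\alpha_0 .
\end{equation}

\emph{Bias.} Entry $(k,k)$ of the error is $\langle U^*e_k,\hA^{-1}e_k\rangle-\alpha\psi\langle e_k,\hA^{-1}e_k\rangle$. For $\alpha\ge\alpha_0$, the first term has $L^1$ norm at most $K\sqrt{\mu_k/n}/\alpha_0=o(\alpha_0^\beta)$. Jensen's inequality gives $\E\langle e_k,\hA^{-1}e_k\rangle\ge1/(\mu_k+\alpha)$. So the mean square of this entry is at least
\begin{equation}\label{eq:biaslow}
\{1-o(1)\}\rho^2b_\beta^2\alpha_0^{2\beta}\qquad\text{for }\alpha\ge\alpha_0 .
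\end{equation}

Pass to a subsequence on which $\alpha/\alpha_*$ converges in $[0,\infty]$. If the limit is finite and positive, take $\alpha_0=\alpha$ and add \eqref{eq:varlow} and \eqref{eq:biaslow}. The claim follows for large $d$ from \eqref{eq:min} and $\kappa_\beta=b_\beta^{1/(\beta+1)}/c_\beta$. Otherwise take $\alpha_0$ to be a sufficiently small or large multiple of $\alpha_*$, and use just one of the two bounds.
\end{proof}

\begin{proposition}[Lower bounds under $p$ moments]\label{p:lowrates}
Let $L$ be sufficiently large. For each of $\cI,\cM,\cL$, with $\gamma$ as in \eqref{eq:gamma}, there is $c'>0$ such that, for large $n$,
\[
\inf_{\hP}\sup\Pr\bigl(\|\hP-\Psi\|_\HS\ge c'n^{-\beta/\gamma}\bigr)\ge1/8 .
\]
In $\cL$ the supremum may be restricted to FAR(2) processes with i.i.d.\ innovations.
\end{proposition}

\begin{proof}
\emph{Step 1: regression pairs.} Let $J\subset J(\ell)$ have $d$ elements, and let $\delta=c\ell^\beta$ with $c$ small. For $\omega\in\{\pm1\}^J$ put $\theta_\omega=\delta d^{-1/2}\sum_{k\in J}\omega_ke_k$. We construct centered pairs $(Y,Z)$ in $\mathbb R\times\operatorname{span}\{e_k:k\in J\}$ with three properties.
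\begin{enumerate}
\item[(a)] $\operatorname{Cov}Z=\ell I_d$, $\E[YZ]=\ell\theta_\omega$, and $\E Y^2\to\mu_1$.
\item[(b)] $\|Y\|_p+\|Z\|_p$ is bounded, and the law of $Y$ does not depend on $\omega$.
\item[(c)] Changing one sign changes the law of $n+1$ independent pairs by at most $1/2$ in total variation.
\end{enumerate}
Let $Z=0$ with probability $1-\pi$. Otherwise let $Z$ be uniform on $\{\pm ze_k:k\in J\}$, where $z^2=d\ell/\pi$. With an independent standard normal $\zeta$ and a switch $\iota\in\{0,1\}$, set
\[
Y=\langle\theta_\omega,Z\rangle+(\mu_1+\iota\|Z\|^2)^{1/2}\zeta .
\]
Property (a) holds as $\ell\to0$, because $d\ell\le K\ell^{1-1/a}$. Property (b) holds if $\pi\ge(d\ell)^s/4$, by symmetry and $\E\|Z\|^p=\pi^{1-p/2}(d\ell)^{p/2}$. For a single pair, changing one sign gives total variation at most $\pi$, and Kullback--Leibler divergence
\[
\mathrm{KL}=\frac{2\pi z^2\delta^2}{d^2(\mu_1+\iota z^2)} .
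\]
We use the following three designs.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Design&$\iota$&$d$&$\pi$&$\ell$\\
\midrule
1&$0$&$|J(\ell)|$&$1$&$n^{-1/(2\beta+1+1/a)}$\\
2&$0$&$1$&$1/(4n)$&$n^{-1/s}$\\
3&$1$&$|J(\ell)|$ if $p>4$, else $1$&$(d\ell)^s$&$n^{-1/(2\beta+s+(2-s)_+/a)}$\\
\bottomrule
\end{tabular}
\end{center}
In Designs 1 and 3, $\mathrm{KL}\le Kc^2/n$, and Pinsker's inequality gives (c). In Design 2, (c) follows from $(n+1)\pi\le1/2$.

Design 4 has $J=\{k\}$, $\pi=1/(4n)$ and $\ell=n^{-1/(s\beta+s)}$. Let $W=\pm(\ell\delta/\pi)^{1/2}$ with probability $\pi/2$ each, and $W=0$ otherwise. With independent standard normals $\zeta,\zeta'$, put
\[
Z=\bigl(\sqrt{\ell(1-\delta)}\,\zeta'+W\bigr)e_k,\qquad Y=\sqrt{\mu_1}\,\zeta+\omega W .
\]
Then (a) is immediate, (b) holds because $(\ell\delta)^s\le4\pi$, and (c) holds as in Design 2.

\emph{Step 2: FAR(1) processes.} From i.i.d.\ pairs form $X_t=Y_{t-1}e_1+Z_t+G_t$. Its covariance is diagonal and satisfies \eqref{eq:sandwich}. Moreover $\Psi=e_1\otimes\theta_\omega$, $\|F\|_\HS=c$, and $X_t^{(m)}=X_t$ for $m\ge2$. In Designs 1--3,
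\[
\varepsilon_{t+1}=(\mu_1+\iota\|Z_t\|^2)^{1/2}\zeta_te_1+Z_{t+1}+G_{t+1}.
\]
So Designs 1 and 2 give members of $\cI$, and Design 3 gives members of $\cM$.

\emph{Step 3: FAR(2) processes.} Fix a small $\varphi\in(0,q^2/2]$, and let
\[
X_t=\varphi(e_1\otimes e_1)(X_{t-1}+X_{t-2})+\eta_t,\qquad \eta_t=Y_te_1+Z_t+G_t .
\]
Induction gives $\|B_h\|_\op\le q^h$. The first coordinate $x_t$ has variance $v=\{1+O(\varphi^2)\}\E Y^2$ and lag-one autocorrelation $\varphi/(1-\varphi)$. Also $\E[x_tZ_t]=\ell\theta_\omega$ and $\E[x_{t+1}Z_t]=\varphi\ell\theta_\omega$. Since $\ell\delta^2/v\to0$, condition \eqref{eq:sandwich} holds. Solving $C_1=\Psi C_0$ gives
\[
\Psi=e_1\otimes f,\qquad f=(\varphi+\chi)e_1-\chi\theta_\omega,\qquad
\chi=\frac{\varphi^2}{(1-\varphi)(1-\ell\delta^2/v)} .
\]
The plane spanned by $e_1$ and $\theta_\omega/\delta$ is invariant under $C_0$, which acts on it by $\bigl(\begin{smallmatrix}v&\ell\delta\\ \ell\delta&\ell\end{smallmatrix}\bigr)$. The eigenvalues are asymptotic to $v$ and $\ell$. The unit eigenvector for the smaller one has first coordinate $O(\ell\delta)$, so its inner product with $f$ is at most $\{\chi+o(1)\}\delta$ in absolute value. Hence $\|F\|_\HS=\|C_0^{-\beta}f\|\le K\varphi$, and the process is in $\cL$ for small $\varphi$. We use Design 3 if $p\ge4$ and Design 4 if $p<4$.

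\emph{Step 4: testing.} In both constructions the sample is a fixed function of the pairs at times $0,\dots,n$ and of $((Y_t)_{t<0},(G_t))$. The latter is independent of those pairs and has a law free of $\omega$. So (c) passes to the sample. By Assouad's lemma \citep[Theorem~2.12]{Tsy}, any estimator of $\omega$ has at least $d/4$ expected sign errors for some $\omega$. It then makes at least $d/8$ errors with probability at least $1/8$.

For $k\in J$, the entry $\langle e_1,\Psi e_k\rangle$ is $\omega_k\delta/\sqrt d$ times $1$ or $-\chi$. Estimating $\omega$ from the signs of these entries of $\hP$ shows that, on the same event,
\begin{equation}\label{eq:ass}
\sum_{k\in J}\langle e_1,(\hP-\Psi)e_k\rangle^2\ge c'^2\ell^{2\beta}.
\end{equation}
For each class, one of the designs used has $\ell=n^{-1/\gamma}$.
\end{proof}

\subsection{Rates of convergence}

We write $x_{n,L}\simeq y_n$ if $\limsup_nx_{n,L}/y_n\le1$ for every $L$, and $\liminf_nx_{n,L}/y_n\to1$ as $L\to\infty$. Propositions~\ref{p:upper}, \ref{p:lower} and~\ref{p:tik}, with \eqref{eq:sups} and \eqref{eq:min}, give the first theorem.

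\begin{theorem}[Exact risk under four moments]\label{thm:sharp}
Let $p=4$. For every $a>1$ and $\beta>0$,
\[
\inf_{\hP}\sup_{\cM_V}\E\|\hP-\Psi\|_\HS^2\simeq R_n .
\]
The fractional estimator with $\alpha^{2\beta+2}=V/(\beta\rho^2n)$ attains this risk. If $\beta\le1$, then
\[
\inf_{\alpha>0}\sup_{\cM_V}\E\|\hP_\alpha-\Psi\|_\HS^2\simeq\kappa_\beta^2R_n ,
\]
and this is attained at $\alpha^{2\beta+2}=V/(\beta b_\beta^2\rho^2n)$.
\end{theorem}

Propositions~\ref{p:rates} and~\ref{p:lowrates} give the second.

\begin{theorem}[Minimax rates under $p$ moments]\label{thm:rates}
Let $p>2$, suppose $\beta\le1$ or $p\ge4$, and let $L$ be sufficiently large. The minimax rates in probability for $\|\hP-\Psi\|_\HS$ over $\cI$, $\cM$ and $\cL$ are $n^{-\beta/\gamma}$, with $\gamma$ given by the three lines of \eqref{eq:gamma}. In particular, for $p=4$ they are
\[
\max\bigl\{n^{-\beta/(2\beta+1+1/a)},\,n^{-\beta/2}\bigr\}\ \text{ over }\cI,\qquad
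n^{-\beta/(2\beta+2)}\ \text{ over }\cM\text{ and }\cL .
\]
For $p=4$ and $\beta\le1$, all three are attained by $\hP_\alpha$ with $\alpha=n^{-1/\gamma}$.
\end{theorem}

The least favorable processes so far have depended on $n$. The slow exponent does not rely on this.

\begin{theorem}[A fixed process]\label{thm:fixed}
Let $p=4$ and let $L$ be sufficiently large. For every sequence of estimators $\hP_n$ and every positive sequence $\epsilon_n\to0$, some single process in $\cM$ satisfies
\[
\limsup_{n\to\infty}\Pr\bigl(\|\hP_n-\Psi\|_\HS\ge\epsilon_nn^{-\beta/(2\beta+2)}\bigr)\ge1/4 .
\]
\end{theorem}

\begin{proof}
Fix a small $c>0$. For integers $n_1<n_2<\cdots$ put $\ell_i=n_i^{-1/(2\beta+2)}$ and $\pi_i=4^i\ell_i^2$. Let the $n_i$ grow so fast that $\pi_i\le1$, $\epsilon_{n_i}\le c2^{-i}$, and the sets $J(\ell_i)$ are disjoint with at least two elements each. Place in each $J(\ell_i)$ an independent copy of \eqref{eq:cluster} with $d=1$ and coefficient $\omega_ic2^{-i}\ell_i^\beta$, where $\omega_i=\pm1$.

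The covariance is diagonal and satisfies Assumption~\ref{a:cov}. By \eqref{eq:check}, $\|F\|_\HS\le c$ and $\Var\|X_t\|^2\le K\sum_i4^{-i}$. Also $X_t^{(m)}=X_t$ for $m\ge2$, so the process is in $\cM$.

At sample size $n_i$, changing $\omega_i$ gives divergence at most $2(n_i+2)\pi_ic^24^{-i}\ell_i^{2\beta}\le6c^2$, and hence total variation at most $1/2$. Under independent uniform signs, the error of $\hP_{n_i}$ is therefore at least $c2^{-i}\ell_i^\beta$ with probability at least $1/4$. The reverse Fatou lemma gives one $\omega$ for which the limit superior of these probabilities is at least $1/4$.
\end{proof}

\begin{remark}[Forecast error]
On an independent path, the mean squared forecast error of $\hP$ exceeds that of $\Psi$ by $\|(\hP-\Psi)C_0^{1/2}\|_\HS^2$. For $p\le4$, $\beta\le1/2$ and large $L$, its minimax rate in probability is $n^{-(2\beta+1)/\gamma}$ in each class. The lower bound follows from \eqref{eq:sandwich} and \eqref{eq:ass}. For the upper bound, the estimators of Proposition~\ref{p:rates} have $\|\Delta\|_\HS=O_P(\alpha)$ in this range. They also have $\|U\hA^{-1/2}\|_\HS=O_P(\alpha^{\beta+1/2})$, by \eqref{eq:lw} in $\cI$ and by $\|U\|_\HS=O_P(\alpha^{\beta+1})$ otherwise. Combine these with $A\preceq(1+\|\Delta\|_\HS/\alpha)\hA$ and $\alpha\|\Psi A^{-1/2}\|_\HS\le\rho\alpha^{\beta+1/2}$.
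\end{remark}

\begin{remark}[Centering]
\citet{Zhao} subtracts the sample mean and uses slightly different divisors. Lemma~\ref{l:dep} shows that the sample mean is $O_P(n^{-1/2})$, so the resulting operators $\hC_i'$ differ from $\hC_i$ by $O_P(1/n)$. The two Tikhonov estimators then differ by
\[
\{(\hC_1'-\hC_1)-\hP_\alpha(\hC_0'-\hC_0)\}(\hC_0'+\alpha I)^{-1}=O_P\bigl(1/(n\alpha)\bigr).
\]
Since $\gamma>\beta+1$, the rates attained by $\hP_\alpha$ in Theorem~\ref{thm:rates} also hold for that version.
\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

How far \eqref{eq:zhao} can be improved depends on the innovations. If they are independent, a smaller $\alpha$ improves the exponent to the value in Theorem~\ref{thm:rates}. If they are only martingale differences, the exponent is optimal and the possible gain in worst-case error is the factor $\kappa_\beta\le2$.

\subsection{Limitations}

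Our choices of $\alpha$ use the parameters of the class, and we prove nothing about cross-validation. Theorem~\ref{thm:sharp} assumes a known mean. Its lower bounds use long volatility clusters, and we do not identify the minimax constant for a fixed $L$. The slow examples have standardized scores of large kurtosis, so they do not conflict with faster rates for Gaussian curves. The minimax rates for $\beta>1$ and $p<4$ are not determined here. Curves are assumed to be fully observed.

\subsection{Directions for future research}

The optimal $\alpha$ has different orders in $\cI$ and $\cM$, even when the first- and second-order structure of the process is the same. This suggests tuning rules based on the fourth-order products $\|\widehat\varepsilon_{t+1}\|^2\|\hA^{-1}X_t\|^2$. The exact constant for the class $\cL$ is also open.

\subsection{Concluding remark}

A bound that ignores the spectrum of $C_0$ is often regarded as a first approximation to a sharper one. With four moments and conditionally heteroscedastic innovations, it is already minimax optimal under every polynomial eigenvalue decay.

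\end{document}
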